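\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{questions}{Questions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DM}{\mathcal{D}_M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Persistence Curves Beyond the Sum]{Persistence Curves Beyond the Sum: Sharp Wasserstein Stability for General Summary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A persistence curve summarizes a persistence diagram by applying a statistic $T$ to the weights of the bars alive at each time. The stability theorem of Chung and Lawson covers the sum statistic, the $L^1$ norm, and the distances $W_1$ and $W_\infty$. They asked what happens for other statistics and exponents. Our answer has three parts. First, we extend their theorem to every $W_p$, every $L^q$ with $q<\infty$, and a class of statistics containing all order statistics and all symmetric norms. In the new bound, total persistence is replaced by a smaller quantity that discounts overlapping bars. Second, we show that this quantity is optimal at every diagram, up to an absolute factor. On a bounded filtration range it gives bottleneck stability of order statistic curves with no assumption on the number of points or on total persistence. Finally, we determine exactly which symmetric norms give stable curves. For instance, when $p>1$ and $s<\infty$, the lifespan curve formed with the $s$-norm is uniformly continuous from $W_p$ to $L^q$ on a bounded range if and only if $s>pq$.
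\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Topological data analysis describes a dataset through the homological features that appear and disappear along a filtration. These features are recorded in a persistence diagram, which changes little when the data are perturbed \cite{CEH}. Most learning methods need inputs from a vector space, so diagrams are usually converted into vectors or functions. One then has to check that the conversion preserves stability.

The \emph{persistence curves} (PCs) of Chung and Lawson \cite{CL} cover many such conversions. One chooses a weight $\psi$ and a statistic $T$, and at time $t$ applies $T$ to the weights of the bars containing $t$. Betti curves, lifespan curves, the entropy summary function \cite{AGS} and persistence landscapes \cite{Bub15} arise this way, and PersLay \cite{PersLay} is a closely related construction. The main theorem of \cite{CL} bounds the $L^1$ distance between two curves when $T$ is the sum. Its bottleneck version has constants that grow with the total persistence. Questions Q1 and Q5 of that paper ask for stability results for other statistics and for the distances $W_p$.

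Most related results concern sums. Islambekov and Pathirana \cite{IP} proved $W_1$ stability of weighted Betti curves, and smoothed curves are treated in \cite{CHLP}. Fanning and Aktas \cite{FA} decided the $W_1$-Lipschitz property for many vectorizations, and proved it for the entropy summary function in $L^1$. Divol and Polonik \cite{DP} obtained $W_p$ bounds for linear representations in terms of total persistence; see also Divol and Lacombe \cite{DL}. Some such dependence is unavoidable, because a nontrivial linear representation is never $W_p$-Lipschitz for $p>1$ \cite{ST}.

Nonlinear statistics can do better. Examples are landscapes \cite{Bub15,Bub26}, tropical coordinates \cite{Kal}, and coordinates pooled by a $p$-norm \cite[Theorem H.5]{TEMPLE}. In those constructions each point contributes a value that varies continuously with the point. For a general PC this fails, since a bar switches on and off with its full weight. There may be arbitrarily many such jumps, and the difficulty is to control them together.

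We do this by assigning to $T$ a \emph{profile} $w$, where $w_k$ bounds the influence of the $k$-th largest entry. Let $1/p+1/r=1$. Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} extends \cite[Theorem 1]{CL} to every statistic with a profile, all $1\le p\le\infty$ and all $1\le q<\infty$. Total persistence is replaced by a discounted version $L^D_{w,r}$, which is at most $M\|w\|_r$ whenever the bars of $D$ lie in $[0,M]$.
\item The quantity $L^D_{w,r}$ is optimal up to an absolute factor for every $w$, $p$ and $D$ (Proposition~\ref{prop:opt}). For the $k$-th largest lifespan, the best Lipschitz constant from $W_p$ to $L^1$ has order $Mk^{1-1/p}$ (Proposition~\ref{prop:order}).
\item Let $T$ be a symmetric norm and let $\varphi(k)$ be its value on $k$ ones. For $p<\infty$, its lifespan curve is uniformly continuous from $W_p$ to $L^q$ on a bounded range if and only if $\|(\varphi(k)^q/k)_k\|_r<\infty$. For $p=\infty$ the condition is that $\varphi$ be bounded. The same criteria hold for every nonzero, nonnegative Lipschitz weight $\psi(b,d)$ vanishing on the diagonal (Theorem~\ref{thm:norms}).
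\end{itemize}
From \cite{CL} we keep the idea of comparing two matched bars through their intersection. The main new step is a bound on the jumps of a curve (Lemma~\ref{lem:jumps}). We also use classical tools: Lorentz norms and fundamental functions \cite{BS}, Hardy's inequality \cite{HLP}, Vitali's covering argument, and Dickson's lemma \cite{Dic}.

Section~\ref{sec:background} fixes notation and recalls the theorem of \cite{CL}, with two corrections. Section~\ref{sec:profiles} introduces profiles, and Section~\ref{sec:analysis} proves the general bound. Section~\ref{sec:explicit} derives explicit bounds and matching lower bounds. Section~\ref{sec:conclusion} discusses limitations and open questions. The appendices contain a counterexample for the bottleneck distance and a treatment of the average.

\section{Background}\label{sec:background}

A \textbf{persistence diagram} $D$ is here a finite multi-set of points $(b_i,d_i)\in\R^2$ with $b_i<d_i$. The diagonal $\Delta$ is left implicit. Each point has a \textbf{bar} $I_i=[b_i,d_i)$ and a \textbf{lifespan} $\ell_i=d_i-b_i$. We write $\DM$ for the set of diagrams whose bars lie in $[0,M]$. Such diagrams may have arbitrarily many bars, of arbitrarily small length. The symbols $\lor$ and $\land$ denote maximum and minimum. Throughout,
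\[
1\le p\le\infty,\qquad \frac1p+\frac1r=1,\qquad 1\le q<\infty .
\]

A \textbf{matching} $\eta$ between $C$ and $D$ is a finite list of pairs $((b_i,d_i),(b_i',d_i'))$. The first entries list $C$ together with some points of $\Delta$, and the second entries do the same for $D$. Diagonal points have empty bars. Put $\eps_i=|b_i-b_i'|\lor|d_i-d_i'|$. The cost of $\eta$ and the \textbf{$p$-Wasserstein distance} are
\[
W_p(\eta)=\|\eps\|_p,\qquad W_p(C,D)=\inf_\eta W_p(\eta).
\]
The case $p=\infty$ is the \textbf{bottleneck distance}.

Given a weight $\psi(D;b,d,t)$ that vanishes when $b=d$, and a real function $T$ of multi-sets, the \textbf{persistence curve} \cite{CL} is
\[
P(D,\psi,T)(t)=T\big([\,\psi(D;b,d,t)\mid (b,d)\in D,\ b\le t<d\,]\big).
\]
For a matching $\eta$ we put
\[
\delta_i=\sup_{t\in I_i\cap I_i'}|\psi(C;b_i,d_i,t)-\psi(D;b_i',d_i',t)|,\qquad \delta_p(\eta)=\|(\delta_i)_i\|_p,
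\]
with $\delta_i=0$ if the bars are disjoint. Closed intervals are used in \cite{CL}, which can only increase $\delta_i$.

Let $\ell^D$ be the vector of lifespans of $D$, and let $h^D$ be the vector of maxima of $|\psi|$ over its closed bars. For $p\in\{1,\infty\}$ and $\psi$ continuous in $t$, \cite[Theorem 1]{CL} states that
\begin{equation}\label{eq:CL}
\|P(C,\psi,\Sigma)-P(D,\psi,\Sigma)\|_1\le(\|h^C\|_r+\|h^D\|_r)\,W_p(C,D)+(\|\ell^C\|_r\land\|\ell^D\|_r)\inf_\eta\delta_p(\eta).
\end{equation}

\begin{remark}\label{rem:corrections}
Inequality \eqref{eq:CL} needs two corrections, under either convention for $\delta_i$. First, its first term needs a factor $2$. For weight $1$, $C=[(0,2)]$ and $D=\emptyset$, the left side is $2$ and the right side is $1$.

Second, both terms must use the same matching. Give $C=[(0,2),(1,3)]$ the weights $1,2$, and give $D=[(0,2+\eps),(1,3)]$ the weights $2,1$. The crossed matching has $\delta_p(\eta)=0$, so the right side is $O(\eps)$. Yet the curves differ by $1$ on $[0,1)$. We therefore state our bounds for an arbitrary fixed matching.
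\end{remark}

\section{The Profile of a Summary Statistic}\label{sec:profiles}

We consider statistics $T$ of finite multi-sets of nonnegative numbers such that $T(\emptyset)=0$ and $T$ is unchanged by adding zeros. Such a $T$ is a symmetric function of finitely supported sequences $x=(x_i)$, and we write $T(x)$ or $T(x_i)$. In particular,
\[
P(D,\psi,T)(t)=T\big(\psi(D;b_i,d_i,t)\chi_{I_i}(t)\big).
\]
Let $x_1^*\ge x_2^*\ge\cdots$ be the decreasing rearrangement of $x$, and let $N_x(s)=\#\{i\mid x_i>s\}$ for $s\ge0$.

\begin{definition}
A \textbf{profile} is a sequence $w_1\ge w_2\ge\cdots\ge0$ with $w_1>0$. Set
\[
T_w(x)=\sum_kw_kx_k^*,\qquad \rho_w(x,y)=\sum_kw_k|x_k^*-y_k^*|,\qquad \Omega_w(n)=\sum_{k\le n}w_k .
\]
A statistic $T$ \textbf{has profile} $w$ if $|T(x)-T(y)|\le\rho_w(x,y)$ for all $x,y$.
\end{definition}

\begin{example}
The sum has profile $w\equiv1$. The $k$-th largest value $\max_k$, and the sum of the $k$ largest values, have the profile consisting of $k$ ones followed by zeros. The Lorentz norm $T_w$ has profile $w$.
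\end{example}

We record the standard properties that we need.

\begin{lemma}\label{lem:basic}
Let $w$ be a profile.
\begin{enumerate}
\item[(i)] $T_w(x)=\max_\sigma\sum_iw_{\sigma(i)}x_i$, where $\sigma$ ranges over injections into $\{1,2,\dots\}$. Hence $T_w$ is monotone, subadditive and positively homogeneous, and $T_w(x)\le w_1\|x\|_1$.
\item[(ii)] $T_w(x)=\int_0^\infty\Omega_w(N_x(s))\,ds$ and $\rho_w(x,y)=\int_0^\infty|\Omega_w(N_x(s))-\Omega_w(N_y(s))|\,ds$.
\item[(iii)] $|T_w(x)-T_w(y)|\le\rho_w(x,y)\le T_w(|x-y|)$. The first inequality is an equality if $y\le x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the rearrangement inequality. Part (ii) holds because $x_k^*>s$ exactly when $k\le N_x(s)$. The first inequality of (iii) is immediate, and $y\le x$ implies $y^*\le x^*$, which gives the equality case.

If one permutation sorts both $x$ and $y$, the second inequality follows from (i). In general, cut the segment from $x$ to $y$ into finitely many pieces, each sorted by a single permutation. Add the resulting inequalities, using the triangle inequality for $\rho_w$ and the homogeneity of $T_w$.
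\end{proof}

A \textbf{symmetric norm} is a norm on finitely supported real sequences that is invariant under permutations and sign changes. It is monotone on nonnegative sequences. Its \textbf{fundamental function} $\varphi(k)$ is the norm of a sequence of $k$ ones.

\begin{lemma}\label{lem:normprofile}
A symmetric norm $T$ has profile $w_k=\varphi(k)/k$.
\end{lemma}

\begin{proof}
In $\R^{k+1}$, the vector $(k,\dots,k)$ is a sum of $k+1$ vectors with $k$ ones each. Thus $k\varphi(k+1)\le(k+1)\varphi(k)$, and $w$ is nonincreasing.

Let $x^*,y^*\in\R^n$. Choose $g\in\R^n$ with $\langle g,x^*\rangle=T(x)$ and $\langle g,z\rangle\le T(z)$ for all $z\in\R^n$. Replace $g$ by $|g|^*$. The second property survives by symmetry, and then the first survives by the rearrangement inequality. Now $kg_k\le g_1+\dots+g_k\le\varphi(k)$, so
\[
T(x)-T(y)\le\langle g,x^*-y^*\rangle\le\rho_w(x,y).
\]
Exchanging $x$ and $y$ finishes the proof.
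\end{proof}

Table~\ref{tab:stats} lists some statistics, together with the conclusions of Section~\ref{sec:explicit}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}\hline
\textbf{Statistic} & \textbf{Profile} $w_j$ & \textbf{Stable from $W_p$ to $L^q$}\\\hline
Sum & $1$ & only for $p=q=1$\\\hline
$s$-norm, $1<s<\infty$ & $j^{1/s-1}$ & exactly when $s>pq$, or $p=1$ and $s=q$\\\hline
$k$-th largest value & $\chi_{j\le k}$ & for all $p$ and $q$\\\hline
Sum of the $k$ largest values & $\chi_{j\le k}$ & for all $p$ and $q$\\\hline
\end{tabular}
\medskip
\caption{Stability on $\DM$ for the weight $d-b$. In each stable case the curve is H\"older of exponent $1/q$. In the other cases it is not uniformly continuous.}
\label{tab:stats}
\end{table}

\section{Analysis of Persistence Curves with a General Statistic}\label{sec:analysis}

The norms in \eqref{eq:CL} charge every bar in full. We instead spread the charge of a bar evenly along it, and at each time discount the $k$-th largest charge.

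\begin{definition}
Let $h_i\ge0$ be numbers attached to the bars of $D$, and write $w^r=(w_k^r)_k$. Define
\[
\|h\|_{D,w,r}=\left(\int_\R T_{w^r}\Big(\frac{h_i^r}{\ell_i}\chi_{I_i}(t)\Big)\,dt\right)^{1/r}\quad(r<\infty),\qquad \|h\|_{D,w,\infty}=w_1\|h\|_\infty .
\]
The \textbf{discounted total persistence} of $D$ is $L^D_{w,r}=\|\ell\|_{D,w,r}$.
\end{definition}

This expression is monotone and homogeneous in $h$. It satisfies $\|h\|_{D,w,r}\le w_1\|h\|_r$, with equality when $w$ is constant. If $D\in\DM$ and $h=\ell$, the integrand is supported in $[0,M]$ and is at most $M^{r-1}\|w\|_r^r$. Therefore, for all $r$,
\begin{equation}\label{eq:window}
L^D_{w,r}\le M\|w\|_r\qquad(D\in\DM).
\end{equation}

The first lemma is a form of H\"older's inequality.

\begin{lemma}\label{lem:holder}
For numbers $a_i,h_i\ge0$ attached to the bars of $D$,
\[
\int_\R T_w\Big(\frac{h_ia_i}{\ell_i}\chi_{I_i}(t)\Big)\,dt\le\|h\|_{D,w,r}\|a\|_p .
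\]
\end{lemma}

\begin{proof}
Choose maximizing injections $\sigma_t$ in Lemma~\ref{lem:basic}(i), piecewise constant in $t$. The left side equals
\[
\sum_i\int_{I_i}(w_{\sigma_t(i)}h_i)\,a_i\,\frac{dt}{\ell_i}.
\]
Apply H\"older's inequality on the disjoint union of the bars, with measure $dt/\ell_i$ on $I_i$. Each bar has mass one, so the second factor has $L^p$ norm $\|a\|_p$. The first has $L^r$ norm at most $\|h\|_{D,w,r}$. This is clear for $r=\infty$, and follows from Lemma~\ref{lem:basic}(i) for $w^r$ otherwise.
\end{proof}

Moving an endpoint of a bar changes the integral of a curve at a rate equal to the jump there. To bound the jumps, we place a descending linear ramp under each bar. The curve formed from the ramps jumps at least as much as the original, and it can only come down at a controlled speed.

\begin{lemma}\label{lem:jumps}
Let $r<\infty$. Let $K_i=[\beta_i,\gamma_i)$ be finitely many nonempty bounded intervals, all of whose endpoints are distinct, and let $f_i\ge0$ be continuous on $[\beta_i,\gamma_i]$. Suppose that $a_i\ge0$ and
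\begin{equation}\label{eq:ramp}
f_i(\beta_i)^r-a_i(t-\beta_i)\le f_i(t)^r\chi_{K_i}(t)\qquad\text{for all }t\ge\beta_i .
\end{equation}
Let $J_i\ge0$ be the jump at $\beta_i$ of $t\mapsto T_w(f_j(t)\chi_{K_j}(t))$. Then
\[
\sum_iJ_i^r\le\int_\R T_{w^r}(a_i\chi_{K_i}(t))\,dt .
\]
\end{lemma}

\begin{proof}
Let $g_i(t)$ be the positive part of the left side of \eqref{eq:ramp} for $t\ge\beta_i$, and let $g_i(t)=0$ for $t<\beta_i$. Then $g_i\le f_i^r\chi_{K_i}$, the function $g_i$ is continuous except possibly at $\beta_i$, and $|g_i'|\le a_i\chi_{K_i}$ almost everywhere. Put $G(t)=T_{w^r}(g_j(t))$.

Fix $i$. Let $z=f_i(\beta_i)$ and $N(s)=\#\{j\ne i\mid f_j(\beta_i)\chi_{K_j}(\beta_i)>s\}$. By Lemma~\ref{lem:basic}(ii),
\[
J_i=\int_0^zw_{N(s)+1}\,ds=z\int_0^1w_{N(z\theta)+1}\,d\theta .
\]
The function $s\mapsto w_{N(s)+1}$ is nondecreasing, and $\theta\le\theta^{1/r}$ on $[0,1]$. Jensen's inequality therefore gives
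\[
J_i^r\le z^r\int_0^1w^r_{N(z\theta)+1}\,d\theta\le z^r\int_0^1w^r_{N(z\theta^{1/r})+1}\,d\theta=\int_0^{z^r}w^r_{N(s^{1/r})+1}\,ds .
\]
The jump of $G$ at $\beta_i$ is $\int_0^{z^r}w^r_{\widetilde N(s)+1}\,ds$, where
\[
\widetilde N(s)=\#\{j\ne i\mid g_j(\beta_i)>s\}\le N(s^{1/r}).
\]
Hence this jump is at least $J_i^r$.

Finally, $G$ is piecewise linear, has compact support, and jumps only at the $\beta_i$. Its jumps thus add up to $-\int G'(t)\,dt$, where $G'$ is the pointwise derivative. By Lemma~\ref{lem:basic}(iii),
\[
|G'|\le T_{w^r}(|g_j'|)\le T_{w^r}(a_j\chi_{K_j})
\]
almost everywhere, and the lemma follows.
\end{proof}

Next we estimate the effect of shortening all bars at once.

\begin{lemma}\label{lem:trim}
For each bar $I_i$ of $D$, let $f_i:[b_i,d_i]\to[0,h_i]$ be Lipschitz with constant $h_i/\ell_i$. Let $\eps_i\ge0$, and let $E_i$ be a possibly empty interval with $[b_i+\eps_i,d_i-\eps_i)\subset E_i\subset I_i$. Then
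\[
\int_\R\big(T_w(f_i\chi_{I_i})-T_w(f_i\chi_{E_i})\big)\,dt\le8\,\|h\|_{D,w,r}\|\eps\|_p .
\]
\end{lemma}

\begin{proof}
The left side is at most $w_1\sum_ih_i|I_i\setminus E_i|\le2w_1\sum_ih_i\eps_i$, which settles $r=\infty$. Let $r<\infty$.

\smallskip
\noindent\emph{Case 1: $\eps_i\le\ell_i/4$ for all $i$.} We prove the bound with $4$ in place of $8$. Put
\[
K_i(u)=[b_i+u\eps_i,\,d_i-u\eps_i),\qquad F(u)=\int_\R T_w(f_i\chi_{K_i(u)})\,dt\qquad(0\le u\le1).
\]
By monotonicity it suffices to bound $F(0)-F(1)$. Both this difference and $\|h\|_{D,w,r}$ vary continuously when individual bars are translated together with their functions. This follows from Lemma~\ref{lem:basic} and the continuity of translation in $L^1$. So we may assume that all endpoints are distinct at $u=0$. They are then distinct for all but finitely many $u$.

Fix such a $u\in(0,1)$. Near $u$ the order of the endpoints is constant. Between consecutive endpoints, the integrand is $T_w$ applied to a fixed subfamily of the continuous functions $f_i$. Hence
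\[
F'(u)=-\sum_i\eps_i(J_i+J_i'),
\]
where $J_i$ is the upward jump of the integrand at the left end of $K_i(u)$, and $J_i'$ is its downward jump at the right end.

Set $a_i=(r\lor2)h_i^r/\ell_i$. Condition \eqref{eq:ramp} holds on $K_i(u)$ because $f_i^r$ is Lipschitz with constant $rh_i^r/\ell_i$. It holds to the right of $K_i(u)$ because $|K_i(u)|\ge\ell_i/2$. Since $K_i(u)\subset I_i$, Lemma~\ref{lem:jumps} gives
\[
\|J\|_r\le(r\lor2)^{1/r}\|h\|_{D,w,r}\le2\|h\|_{D,w,r}.
\]
Reversing time gives the same bound for $J'$. Thus $|F'(u)|\le4\|h\|_{D,w,r}\|\eps\|_p$. As $F$ is Lipschitz, integration finishes this case.

\smallskip
\noindent\emph{Case 2: general $\eps$.} Let $S=\{i\mid\eps_i\le\ell_i/4\}$. For $i\notin S$ we have $f_i\le4h_i\eps_i/\ell_i$. By subadditivity and monotonicity, the integrand in the statement is at most
\[
T_w\big((f_i\chi_{I_i})_{i\in S}\big)-T_w\big((f_i\chi_{E_i})_{i\in S}\big)+4\,T_w\Big(\frac{h_i\eps_i}{\ell_i}\chi_{I_i}\Big).
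\]
Apply Case 1 to the difference and Lemma~\ref{lem:holder} to the last term. Each contributes at most $4\|h\|_{D,w,r}\|\eps\|_p$.
\end{proof}

We can now state the main theorem. Suppose that $\psi(D;b_i,d_i,\cdot)$ is nonnegative and Lipschitz on each $[b_i,d_i]$. Its dependence on the diagram and on the point is unrestricted. Define
\begin{align}
h_i^D&=\max_{t\in[b_i,d_i]}\psi(D;b_i,d_i,t)\ \lor\ \ell_i\operatorname{Lip}\big(\psi(D;b_i,d_i,\cdot)\big),\label{eq:h}\\
\kappa_{w,r}&=\|h^C\|_{C,w,r}+\|h^D\|_{D,w,r}.\nonumber
\end{align}
When $\psi$ does not depend on $t$, the number $h_i^D$ is simply the weight of the bar.

\begin{theorem}\label{thm:main}
Let $\psi$ be as above, and let $T$ have profile $w$. Let $\eta$ be a matching between diagrams $C$ and $D$, and let $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:main}
\|P(C,\psi,T)-P(D,\psi,T)\|_1\le8\,\kappa_{w,r}W_p(\eta)+(L^C_{w,r}\land L^D_{w,r})\,\delta_p(\eta).
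\end{equation}
\item[(ii)] Suppose that $\psi\le H$ on the bars of both diagrams, and that no time lies in more than $n$ bars of either diagram. Let $v$ be a profile with $v_k\ge\Omega_w(k)^q-\Omega_w(k-1)^q$ for $k\le n$. Then
\[
\|P(C,\psi,T)-P(D,\psi,T)\|_q^q\le H^{q-1}\Big(8\,\kappa_{v,r}W_p(\eta)+(L^C_{v,r}\land L^D_{v,r})\,\delta_p(\eta)\Big).
\]
\item[(iii)] If $T=\Sigma$ and $w\equiv1$, then \eqref{eq:main} holds with the optimal constant $2$ in place of $8$. In this case $\psi$ may be signed and merely continuous in $t$, with $h_i=\max_t|\psi|$ in place of \eqref{eq:h}.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f_i=\psi(C;b_i,d_i,\cdot)$, $g_i=\psi(D;b_i',d_i',\cdot)$ and $E_i=I_i\cap I_i'$. The interval $E_i$ contains both $[b_i+\eps_i,d_i-\eps_i)$ and $[b_i'+\eps_i,d_i'-\eps_i)$. Consider the time-dependent sequences
\[
x=(f_i\chi_{I_i}),\qquad \tilde x=(f_i\chi_{E_i}),\qquad \tilde y=(g_i\chi_{E_i}),\qquad y=(g_i\chi_{I_i'}).
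\]
The two curves are $T(x)$ and $T(y)$. Since $\tilde x\le x$ and $\tilde y\le y$, Lemmas~\ref{lem:basic}(iii) and~\ref{lem:trim} give
\[
\int\rho_w(x,\tilde x)\,dt+\int\rho_w(\tilde y,y)\,dt\le8\,\kappa_{w,r}W_p(\eta).
\]
Also $\rho_w(\tilde x,\tilde y)\le T_w(\delta_i\chi_{E_i})\le T_w(\delta_i\chi_{I_i})$. By Lemma~\ref{lem:holder} with $h=\ell$, its integral is at most $L^C_{w,r}\delta_p(\eta)$. The same holds with $D$ in place of $C$. The triangle inequality now yields, for every profile $w$,
\begin{equation}\label{eq:rho}
\int\rho_w(x,y)\,dt\le8\,\kappa_{w,r}W_p(\eta)+(L^C_{w,r}\land L^D_{w,r})\,\delta_p(\eta).
\end{equation}
This proves (i).

For (ii), use Lemma~\ref{lem:basic}(ii), H\"older's inequality on $[0,H]$, and the inequality $|a-b|^q\le|a^q-b^q|$ for $a,b\ge0$. They give
\[
\rho_w(x,y)^q\le H^{q-1}\int_0^H\big|\Omega_w(N_x(s))^q-\Omega_w(N_y(s))^q\big|\,ds\le H^{q-1}\rho_v(x,y).
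\]
Integrate in $t$ and apply \eqref{eq:rho} to the profile $v$.

For (iii), the sets $I_i\setminus E_i$ and $I_i'\setminus E_i$ each have measure at most $2\eps_i$. With $h_i=0$ for diagonal points, we get
\[
\|f_i\chi_{I_i}-g_i\chi_{I_i'}\|_1\le2(h_i^C+h_i^D)\eps_i+(\ell_i\land\ell_i')\delta_i .
\]
Sum over $i$ and apply H\"older's inequality. The first example in Remark~\ref{rem:corrections} shows that $2$ cannot be lowered.
\end{proof}

For $p\in\{1,\infty\}$, part (iii) is the corrected form of \eqref{eq:CL}; compare also \cite[Theorem 1]{IP}. The gain lies in parts (i) and (ii), whose constants can remain bounded as bars are added. The next section makes this explicit.

\section{Explicit Bounds and Their Optimality}\label{sec:explicit}

We apply Theorem~\ref{thm:main} to weights satisfying the following condition.
\begin{itemize}
\item[(A)] The weight $\psi(b,d,t)\ge0$ does not depend on the diagram, vanishes when $b=d$, and is $A$-Lipschitz for the maximum norm on $\{b\le t\le d\}$.
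\end{itemize}
The lifespan $d-b$ and the weights $\arctan(d-b)$, $t-b$ and $d-t$ satisfy (A) with $A=2$.

\subsection{Lipschitz weights}

\begin{corollary}\label{cor:lip}
Let $\psi$ satisfy \textup{(A)} and let $T$ have profile $w$. For all diagrams $C$ and $D$,
\begin{equation}\label{eq:lip}
\|P(C,\psi,T)-P(D,\psi,T)\|_1\le17A\,(L^C_{w,r}\lor L^D_{w,r})\,W_p(C,D).
\end{equation}
If $C,D\in\DM$ and $v$ is as in Theorem~\ref{thm:main}\textup{(ii)}, with $\|v\|_r<\infty$, then
\begin{equation}\label{eq:lipq}
\|P(C,\psi,T)-P(D,\psi,T)\|_q^q\le17(AM)^q\|v\|_r\,W_p(C,D).
\end{equation}
In particular, if $\|w\|_r<\infty$, the curve is $17AM\|w\|_r$-Lipschitz from $(\DM,W_p)$ to $L^1$.
\end{corollary}

\begin{proof}
Comparing $(b,d,t)$ with $(t,t,t)$ gives $\psi(b,d,t)\le A(d-b)$. Thus $h_i\le A\ell_i$, and $\kappa_{w,r}\le A(L^C_{w,r}+L^D_{w,r})$. Moreover $\delta_p(\eta)\le AW_p(\eta)$ for every matching. Insert these bounds into Theorem~\ref{thm:main} and take the infimum over $\eta$. For \eqref{eq:lipq}, use $H=AM$ and \eqref{eq:window}. For the last claim, take $q=1$ and $v=w$.
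\end{proof}

The discounted total persistence in \eqref{eq:lip} cannot be improved by more than an absolute factor at any diagram.

\begin{proposition}\label{prop:opt}
Fix a profile $w$, an exponent $p$ and a nonempty diagram $C$. There are a weight $\psi$ satisfying \textup{(A)} with $A=1$ and diagrams $D_\lambda\ne C$ such that, for small $\lambda>0$,
\[
\|P(C,\psi,T_w)-P(D_\lambda,\psi,T_w)\|_1\ge\tfrac13L^C_{w,r}\,W_p(C,D_\lambda).
\]
Moreover $W_p(C,D_\lambda)\to0$ and $L^{D_\lambda}_{w,r}\to L^C_{w,r}$ as $\lambda\to0$.
\end{proposition}

\begin{proof}
Go through the bars of $C$ from longest to shortest. Give bar $i$ the least color $c(i)\in\{1,2,\dots\}$ not used by an earlier bar that meets it. Put $z_i=w_{c(i)}\ell_i$. We claim that
\begin{equation}\label{eq:vitali}
L^C_{w,r}\le3\|z\|_r .
\end{equation}
For $r=\infty$ this holds because the first bar has color $1$. For $r<\infty$ we use Vitali's covering argument. Let $U_k$ be the set of times lying in at least $k$ bars. For $t\in U_k$, let $\ell_k^*(t)$ be the $k$-th largest lifespan among those bars.

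The $k$ longest bars containing $t$ have distinct colors, so one of them, say $i$, has $c(i)\ge k$. By construction, bar $i$ equals or meets a bar $j$ with $c(j)=k$ and $\ell_j\ge\ell_i\ge\ell_k^*(t)$. Then $t$ lies in the closed interval concentric with $I_j$ of length $3\ell_j$. Consequently
\[
(L^C_{w,r})^r=\sum_kw_k^r\int_{U_k}\ell_k^*(t)^{r-1}dt\le\sum_kw_k^r\sum_{c(j)=k}3\ell_j^r=3\|z\|_r^r,
\]
which proves \eqref{eq:vitali}.

Choose $a\ge0$ with $\|a\|_p=1$ and $\sum_ia_iz_i=\|z\|_r$. Let $D_\lambda=[(b_i,d_i+\lambda a_i)]$, and let $\psi(b,d)$ be the distance from $(b,d)$ to the fixed set $C\cup\Delta$ in the maximum norm. Then $P(C,\psi,T_w)=0$. For small $\lambda$, the $i$-th point of $D_\lambda$ has weight $\lambda a_i$. Bars of $C$ with a common point have distinct colors, so Lemma~\ref{lem:basic}(i) gives
\[
\|P(D_\lambda,\psi,T_w)\|_1\ge\int\sum_iw_{c(i)}\lambda a_i\chi_{I_i}(t)\,dt=\lambda\|z\|_r .
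\]
Since $W_p(C,D_\lambda)\le\lambda$, the inequality follows from \eqref{eq:vitali}. The convergence of $L^{D_\lambda}_{w,r}$ follows by dominated convergence, and is immediate for $r=\infty$.
\end{proof}

\subsection{Order statistics}

Chung and Lawson observed that the lifespan curve with $T=\max$ is not Lipschitz when bars can be arbitrarily long \cite[Section 5.4]{CL}. On a bounded range it is Lipschitz, even for the bottleneck distance.

\begin{proposition}\label{prop:order}
Let $\psi=d-b$, and let $T$ be $\max_k$ or the sum of the $k$ largest values. The best Lipschitz constant of $P(\cdot,\psi,T):(\DM,W_p)\to L^1$ lies between $\frac13Mk^{1-1/p}$ and $34Mk^{1-1/p}$. As a map into $L^q$, the curve is H\"older of exponent $1/q$.
\end{proposition}

\begin{proof}
The upper bounds follow from \eqref{eq:lipq}, with $v_j=qk^{q-1}$ for $j\le k$ and $v_j=0$ otherwise.

For the lower bound, rescale so that $M=3$. Put $t_j=1+(j-1)/k$ for $1\le j\le k$, and let $C$ consist of the $2k$ bars $[t_j-1,t_j)$ and $[t_j,t_j+1)$. Obtain $D$ by shifting each $[t_j,t_j+1)$ to the right by $\eps<1/k$. Every weight equals $1$, and $W_p(C,D)\le k^{1/p}\eps$. Each time in the $k$ disjoint intervals $[t_j,t_j+\eps)$ lies in $k$ bars of $C$ and $k-1$ bars of $D$. So the curves are at $L^1$ distance at least $k\eps$.
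\end{proof}

\subsection{Symmetric norms}

Let $T$ be a symmetric norm with fundamental function $\varphi$, and set
\[
\Gamma_n=\left\|\Big(\frac{\varphi(k)^q}{k}\Big)_{k=1}^n\right\|_r .
\]
Abbreviate $P(D)=P(D,\psi,T)$. Let $K_n$ be the least constant such that
\[
\|P(C)-P(D)\|_q^q\le K_nW_p(C,D)
\]
for all $C,D\in\DM$ with at most $n$ points each. The next theorem is proved at the end of this subsection.

\begin{theorem}\label{thm:norms}
Let $\psi=\psi(b,d)$ satisfy \textup{(A)}, and suppose that $m=\max_{0\le b\le d\le M}\psi(b,d)>0$.
\begin{enumerate}
\item[(i)] For $p<\infty$ and every $n\ge1$,
\[
\frac{m^q}{p}\,\Gamma_n\le K_n\le68q\,(4pqAM)^q\,\Gamma_n .
\]
\item[(ii)] The map $P:(\DM,W_p)\to L^q$ is uniformly continuous if and only if
\[
\sup_n\Gamma_n<\infty\quad\text{when }p<\infty,\qquad\qquad\sup_n\varphi(n)<\infty\quad\text{when }p=\infty .
\]
If the condition fails, then $\sup\{\|P(C)-P(D)\|_q\mid C,D\in\DM,\ W_p(C,D)\le\lambda\}=\infty$ for every $\lambda>0$.
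\end{enumerate}
\end{theorem}

Thus stability does not depend on the choice of $\psi$ in this class. For $p<\infty$, the curve is either H\"older of exponent $1/q$ or has no finite modulus of continuity. The exponent $1/q$ cannot be raised, by \eqref{eq:lower} below with $n=1$. For $p=\infty$ this dichotomy fails: Appendix~\ref{app:rate} shows that bounded $\varphi$ is compatible with an arbitrarily slow modulus.

\begin{example}
For the $s$-norm, $\varphi(k)=k^{1/s}$. If $1<p<\infty$, then as $n\to\infty$,
\[
K_n\asymp
\begin{cases}
1,& s>pq,\\
(\log n)^{1-1/p},& s=pq,\\
n^{q/s-1/p},& s<pq.
\end{cases}
\]
For $p=1$ the sequence $K_n$ is bounded exactly when $s\ge q$. In particular, for $1<p<\infty$ the $p$-norm does not give a $W_p$-stable curve, even in $L^1$. This differs from the pooled coordinates of \cite{TEMPLE}, where the $p$-norm suffices.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
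\emph{Step 1: lower bounds.} Fix $0<m'<m$. By continuity there are $0\le b<d$ and $\lambda_0>0$ such that $d+\lambda_0\le M$ and $\psi(b,d+s)\ge m'$ for $0\le s\le\lambda_0$. Given $\lambda_0\ge\eps_1\ge\dots\ge\eps_n\ge\eps_{n+1}=0$, let $C$ consist of $n$ copies of $(b,d)$, and let $D=[(b,d+\eps_k)\mid k\le n]$. On $[d+\eps_{k+1},d+\eps_k)$ we have $P(C)=0$ and $P(D)\ge m'\varphi(k)$. Hence
\begin{equation}\label{eq:lower}
\|P(C)-P(D)\|_q^q\ge(m')^q\sum_{k=1}^n\varphi(k)^q(\eps_k-\eps_{k+1}),\qquad W_p(C,D)\le\|\eps\|_p .
\end{equation}
Let $0<\lambda\le\lambda_0$. For $p=\infty$, take $\eps_k=\lambda$ for all $k\le n$. The sum in \eqref{eq:lower} is then $\lambda\varphi(n)^q$.

For $p<\infty$, choose $a_1,\dots,a_n\ge0$ with $\|a\|_p=1$ and $\sum_ka_k\varphi(k)^q/k=\Gamma_n$. Put
\[
\eps_k=\frac\lambda p\sum_{j=k}^n\frac{a_j}{j}.
\]
Hardy's inequality \cite[Theorem 326]{HLP} says that $x\mapsto\big(\frac1j\sum_{k\le j}x_k\big)_j$ has norm at most $r/(r-1)=p$ for the $r$-norm. For $r=\infty$ its norm is plainly $1=p$. By duality, $\|\eps\|_p\le\lambda$. The sum in \eqref{eq:lower} equals $\lambda\Gamma_n/p$.

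Letting $m'\to m$ gives the lower bound in (i). Letting $n\to\infty$ with $\lambda$ fixed gives the last assertion of (ii), and hence necessity.

\smallskip
\noindent\emph{Step 2: the upper bound in \textup{(i)}.} By Lemma~\ref{lem:normprofile}, $T$ has profile $w_k=\varphi(k)/k$. We construct a profile $v$ for \eqref{eq:lipq}. Let $\theta=2^{-1/(pq)}$, so that $1-\theta\ge1/(2pq)$. For $0\le j\le J=\lfloor\log_2n\rfloor$, put
\[
\alpha_j=\theta^j\varphi(2^j),\qquad \sigma_j=\sum_{i=0}^j\theta^{j-i}\alpha_i .
\]
There are at least $2^{j-1}$ integers $k$ with $2^{j-1}<k\le2^j$, and each satisfies $\varphi(k)\ge\varphi(2^j)/2$. The $r$-norm of $\varphi(k)^q/k$ over this block is therefore at least $2^{-q-1}\alpha_j^q$. Together with Minkowski's inequality, this gives
\[
\|\sigma\|_{qr}^q\le(2pq)^q\|\alpha\|_{qr}^q\le2(4pq)^q\,\Gamma_n .
\]
For $2^j\le k<2^{j+1}$, monotonicity of $w$ gives $\Omega_w(k)\le\sum_{i\le j}2^iw_{2^i}=\theta^{-j}\sigma_j$ and $w_k\le\Omega_w(k)/k$. Thus
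\[
\Omega_w(k)^q-\Omega_w(k-1)^q\le q\,\Omega_w(k)^{q-1}w_k\le\frac{q\,\Omega_w(k)^q}{k}\le q\,2^{-j/r}\sigma_j^q .
\]
Define $v_k=q\max_{j\le i\le J}2^{-i/r}\sigma_i^q$ for these $k$, and $v_k=0$ for $k\ge2^{J+1}$. This is a profile satisfying the hypothesis of Theorem~\ref{thm:main}(ii). For $r<\infty$,
\[
\|v\|_r^r\le q^r\sum_{j=0}^J2^j\sum_{i=j}^J2^{-i}\sigma_i^{qr}\le2q^r\sum_{i=0}^J\sigma_i^{qr}.
\]
Hence $\|v\|_r\le2q\|\sigma\|_{qr}^q\le4q(4pq)^q\Gamma_n$, and this clearly holds for $r=\infty$ as well. Now \eqref{eq:lipq} proves (i). It also proves sufficiency in (ii) for $p<\infty$.

\smallskip
\noindent\emph{Step 3: sufficiency for $p=\infty$.} Let $\bar\varphi=\sup_n\varphi(n)<\infty$, so that $T(x)\le\bar\varphi\|x\|_\infty$. Put $T^{(k)}(x)=T(x_1^*,\dots,x_k^*)$. By the triangle inequality, $T^{(k)}$ has the finitely supported profile $\varphi(1)\chi_{j\le k}$. Its curve is therefore H\"older continuous, by \eqref{eq:lipq}. The weights are bounded by $AM$ and the curves are supported in $[0,M]$. By homogeneity, it thus suffices to show that $T^{(k)}\to T$ uniformly on multi-sets with entries in $[0,1]$.

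Fix an integer $g\ge1$. We claim that, for some $k$, we have $T(x)\le T^{(k)}(x)+1/g$ for all multi-sets $x$ with entries in $\{1/g,2/g,\dots,1\}$. Suppose not. Choose such multi-sets $x^{(1)},x^{(2)},\dots$ so that $x^{(j)}$ violates the inequality for some $k_j$ exceeding the sizes of all its predecessors.

Every sequence of nonnegative integers has a nondecreasing subsequence. Applying this to each of the $g$ multiplicities gives a subsequence that increases under inclusion; this is Dickson's lemma \cite{Dic}. For indices $i<j$ of the subsequence,
\[
T(x^{(i)})\le T^{(k_j)}(x^{(j)})<T(x^{(j)})-1/g .
\]
This contradicts $T(x^{(j)})\le\bar\varphi$, and the claim follows.

For arbitrary entries in $[0,1]$, round down to multiples of $1/g$. This lowers $T$ by at most $\bar\varphi/g$ and does not raise $T^{(k)}$. Hence $0\le T-T^{(k)}\le(1+\bar\varphi)/g$ for the chosen $k$ and all larger ones. Since $g$ is arbitrary, the proof is complete.
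\end{proof}

\section{Limitations and Conclusion}\label{sec:conclusion}

For a persistence curve, the relevant size of a diagram is its total persistence discounted by the profile of the statistic. When the profile decays fast enough, this size is bounded by a multiple of the filtration range, and the number of points plays no role.

Some hypotheses are necessary for this conclusion. The range must be bounded, by the example in \cite[Section 5.4]{CL}. The weight must also become small near the diagonal. For instance, with weight $1$ and $T=\max$, a partition of $[0,M)$ into $n$ equal bars has curve $\chi_{[0,M)}$, although it tends to the empty diagram in $W_p$ for $p>1$. Our necessary conditions concern symmetric norms and weights independent of $t$, and we do not claim a classification of all pairs $(\psi,T)$. The following problems remain.

\begin{questions}\mbox{}
\begin{itemize}
\item[Q1] Can the constant $8$ in \eqref{eq:main} be lowered to $2$ for all profiles, at least when $\psi$ does not depend on $t$?
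\item[Q2] Which symmetric norms give a Lipschitz curve from $W_\infty$ to $L^1$? A summable profile is sufficient. By Appendix~\ref{app:rate}, the answer is not invariant under equivalence of norms.
\item[Q3] What replaces the profile for statistics that are affected by zeros, such as the median? Appendix~\ref{app:avg} treats one curve based on the average.
\end{itemize}
\end{questions}

\appendix

\section{No Universal Rate for the Bottleneck Distance}\label{app:rate}

By Proposition~\ref{prop:order}, the lifespan curve of the maximum is Lipschitz from $W_\infty$ to $L^1$. An equivalent norm can behave much worse.

\begin{proposition}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There is a symmetric norm $T$ with $\|x\|_\infty\le T(x)\le3\|x\|_\infty$ such that, for $\psi=d-b$,
\[
\sup_{C\ne D\in\mathcal D_4}\frac{\|P(C,\psi,T)-P(D,\psi,T)\|_1}{\omega(W_\infty(C,D))}=\infty .
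\]
\end{proposition}

\begin{proof}
Let $\mu_k(x)$ be the mean of the $k$ largest entries of $|x|$, padded with zeros. It is a symmetric norm, and it is nonincreasing in $k$. For $J\ge1$, choose an integer $n_J\ge1$ with $\omega(1/(2n_J))\le4^{-J}$. Put
\[
m_1=1,\quad m_{J+1}=3\cdot4^{n_J}m_J,\quad c_J=3-2^{2-J},\quad u_{J,j}=2^{n_J+j}m_J,\quad v_{J,j}=2^{n_J+1-j}m_J .
\]
Define
\[
Q_J=\max_{1\le j\le n_J}(\mu_{u_{J,j}}+\mu_{v_{J,j}}),\qquad S_J=c_J\mu_{m_J}+2^{-J}Q_J,\qquad T=\sup_JS_J .
\]
We have $S_1\ge\mu_1$ and $S_J\le c_{J+1}\mu_{m_J}\le3\mu_1$. So $T$ is a symmetric norm with the stated bounds.

Fix $J$, and drop it from $n_J$, $u_{J,j}$ and $v_{J,j}$. For integers $m_J\le v\le u\le4^nm_J$, let $x=x(u,v)$ consist of $v$ twos and $u-v$ ones. Then
\[
\mu_k(x)=(1\land u/k)+(1\land v/k).
\]
For $I<J$ we have $S_I(x)\le2c_{I+1}\le2c_J$. For $I>J$ we have $S_I(x)\le6u/m_I\le2\le2c_J$. Therefore
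\[
T(x)=S_J(x)=2c_J+2^{-J}Q_J(x).
\]

At $x(u_j,v_j)$, the $j$-th term of $Q_J$ is at least $3$. Now consider $x(u_j,v_{j+1})$, and note that $v_{j+1}/u_i\le1/4$ for all $i$. If $i\le j$, then $\mu_{u_i}\le5/4$ and $\mu_{v_i}\le3/2$. If $i>j$, then $\mu_{u_i}\le3/4$ and $\mu_{v_i}\le2$. Hence $Q_J\le11/4$ there. It follows that $T$ changes by at least $2^{-J-2}$ at every step of the list
\[
x(u_1,v_1),\ x(u_1,v_2),\ x(u_2,v_2),\ \dots,\ x(u_n,v_n),\ x(u_n,v_{n+1}).
\]

Divide $[2,3)$ into $2n$ equal cells. Along the list, the number of twos never increases and the number of ones never decreases. So we can realize these multi-sets as the lifespans present on the successive cells, using bars of length $2$ that die in $(2,3]$ and bars of length $1$ born at left ends of cells. Call this diagram $C$, and let $D$ be its translate to the right by $1/(2n)$. Both lie in $\mathcal D_4$, and $\omega(W_\infty(C,D))\le4^{-J}$. Their curves differ by at least $2^{-J-2}$ on $2n-1$ cells, so their $L^1$ distance is at least $2^{-J-3}$. The ratio in the statement is thus at least $2^{J-3}$.
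\end{proof}

\section{A Curve Based on the Average}\label{app:avg}

The PD thresholding curve is $O(D)=P(D,(d-t)(t-b),\mathrm{Avg})$, where we take the empty average to be $0$. Its stability for $W_1$ and $W_\infty$ is listed as unknown in \cite[Table 1]{CL}. The average is affected by zeros, so Theorem~\ref{thm:main} does not apply, but a direct argument settles both cases on $\DM$.

\begin{proposition}
On $\DM$ we have $\|O(C)-O(D)\|_1\le\frac32M^2W_1(C,D)$. For $p>1$, the map $O:(\DM,W_p)\to L^1$ is not continuous.
\end{proposition}

\begin{proof}
Fix a matching $\eta$. The union $Z$ of the symmetric differences of $I_i$ and $I_i'$ has measure at most $2W_1(\eta)$. Both curves take values in $[0,M^2/4]$, so $Z$ contributes at most $\frac12M^2W_1(\eta)$. At a time $t\notin Z$, the two averages run over the same indices. For each such index,
\[
|(d_i-t)(t-b_i)-(d_i'-t)(t-b_i')|\le\eps_i(t-b_i)+\eps_i(d_i'-t)\le M\eps_i .
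\]
Thus $[0,M]\setminus Z$ contributes at most $M^2W_1(\eta)$. Taking the infimum over $\eta$ proves the bound.

Now let $C=[(0,M)]$, and obtain $D_n$ by adding $n$ equal bars that partition $[0,M)$. For $p>1$ we have $W_p(C,D_n)\le\frac12Mn^{1/p-1}\to0$. However, $O(D_n)$ converges uniformly to $\frac12O(C)\ne O(C)$.
\end{proof}

\end{document}
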